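\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{hyperref}
\hypersetup{hidelinks}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Exact reformulations for regularized spectral approximation\\ beyond weak majorization}
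\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unweighted regularized spectral approximation with an arbitrary spectral regularizer and constraint, assuming only that the fidelity is non-decreasing in the singular values of the residual $X-A$. For prescribed singular values of $X$, we prove that the componentwise minimal singular-value vectors of $X-A$ are exactly those of least sum, and that they form a polytope described by Horn's inequalities. This gives an exact vector reformulation for every such fidelity. For continuously differentiable fidelities, an explicit family of matrices always contains a minimizer if and only if the gradient is unimodal. For sums of a continuous scalar loss there is a dichotomy. If the loss is convex and then concave, the reduced fidelity is a sum of explicit one-dimensional minima. Otherwise, its values encode Horn's problem in full.
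\end{abstract}

\section{Introduction}

Many models in matrix estimation fit a matrix $X$ to data $A\in\R^{m\times n}$ while controlling the singular values of $X$. They have the form
\begin{equation}\label{prob:general}
\min_{X\in\R^{m\times n}} F_1(X-A)+\mu F_2(X)\quad\st\quad G(X)\le c,
\end{equation}
where $\mu\ge0$ and the fidelity $F_1$, the regularizer $F_2$ and the constraint function $G$ depend only on singular values. The basic structural question is whether \eqref{prob:general} can be replaced by a problem about vectors of length $q=\min\{m,n\}$, and what its solutions then look like.

The classical answer comes from the theorems of Eckart, Young and Mirsky \cite{eckart,mirsky}. Deng, Li and Zhang \cite{dlz} recently isolated the hypothesis behind it. If $F_1$ is monotone under weak majorization, then, for all $F_2$ and $G$, it suffices to consider matrices with the same singular vectors as $A$. Wang \cite{wang} obtains reductions of the same kind for a range of matrix divergences. For a fidelity $\sum_i h(\sigma_i(X-A))$ with $h$ continuous and $q\ge2$, however, the hypothesis of \cite{dlz} forces $h$ to be convex. It therefore excludes the Schatten quasi-norms and the Cauchy, Welsch and Tukey losses of robust statistics. The conclusion can fail too: Section~\ref{sec:separable} gives a $2\times2$ example with the Cauchy loss in which no solution has the singular vectors of $A$.

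This paper determines what replaces the diagonal reduction when $F_1$ is merely non-decreasing in each singular value. Throughout, $F_2$ and $G$ are arbitrary spectral functions. There are three results.

First, we describe all componentwise minimal values of $\sigma(X-A)$ for prescribed $\sigma(X)$ (Theorem~\ref{thm:pareto}). Every $X$ can be replaced by a matrix $X'$ with the same singular values such that
\[
\sigma_i(X'-A)\le\sigma_i(X-A)\ \text{ for all } i,\qquad \|X'-A\|_*=\|\sigma(X)-\sigma(A)\|_1 .
\]
Thus every non-decreasing fidelity can be minimized among the matrices for which Mirsky's nuclear-norm inequality is an equality. Up to signs, the residual can be taken positive semidefinite in the singular-vector coordinates of $A$, and its spectrum ranges over a polytope. This yields an exact reformulation in $2q$ variables; see \eqref{prob:horn}.

Second, the polytope is defined by Horn's recursive inequalities, and we ask when they can be avoided. We construct an explicit family of matrices $X^\theta$ depending on $q$ thresholds. For a continuously differentiable non-decreasing fidelity, this family always contains a minimizer if and only if the partial derivatives, listed in the order of the singular values, form a unimodal sequence (Theorem~\ref{thm:unimodal}). In that case $q$ weak majorization constraints suffice; see \eqref{prob:shifted}. The hypothesis of \cite{dlz} corresponds to a non-increasing sequence.

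Third, for the fidelities $\sum_ih(\sigma_i(X-A))$ with $h$ continuous and non-decreasing we prove a dichotomy (Theorem~\ref{thm:dichotomy}). If $h$ is convex up to some point and concave beyond it, the least fidelity for prescribed $\sigma(X)$ is a sum of $q$ explicit one-dimensional minima. This covers all the losses named above. For every other $h$, the same quantity decides every instance of Horn's problem of order $q/2$, for $q$ even.

The closest earlier results are the following. For concave $h\ge0$ with $h(0)=0$, Yue and So \cite{yueso} and Audenaert \cite{audenaert} proved the bound $\sum_ih(\sigma_i(X-A))\ge\sum_i|h(\sigma_i(X))-h(\sigma_i(A))|$, which is part of a conjecture of Miao. It is usually not attained, so it gives no reformulation. Hundertmark and Simon \cite{hs} proved related optimal bounds for the spectral shift function. The set of all singular-value triples of complex matrices $A$, $X$, $X-A$ is known to be a polyhedral cone \cite{fulton,paradan}. That description gives an implicit reformulation over the complex field, but it does not say where the minimal residuals lie or what form the solutions take. Other borrowed ideas are credited where they are used. We do not treat the weighted model of \cite{dlz}.

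\section{Preliminaries and Definitions}

All matrices are real. Let $\Sym^N$ be the space of symmetric $N\times N$ matrices, with the positive semidefinite order $\preceq$. Eigenvalues $\lambda(\cdot)$ and singular values $\sigma(\cdot)$ are listed in non-increasing order, and
\[
\cM_q=\{x\in\R^q\mid x_1\ge\dots\ge x_q\ge0\}.
\]
Inequalities between vectors are componentwise. We write $t_+=\max\{t,0\}$, $\one$ for a vector of ones, and $\one_T$ for the indicator vector of an index set $T$. A spectral function on $\R^{m\times n}$ is a function $F(X)=f(\sigma(X))$ with $f:\cM_q\to(-\infty,\infty]$. We call $f$ continuously differentiable if it extends to a $C^1$ function on a neighborhood of $\cM_q$.

For nonnegative vectors $u,v$ of equal length, weak majorization $u\prec_w v$ means that, for each $l$, the sum of the $l$ largest entries of $u$ is at most that of $v$. Equivalently \cite{moa},
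\begin{equation}\label{eq:hinge}
\sum_i(u_i-t)_+\le\sum_i(v_i-t)_+\qquad\text{for all }t\ge0 .
\end{equation}

\begin{definition}[Unimodal Vector]
A vector $z\in\R^q$ is unimodal if $z_j\ge\min\{z_i,z_l\}$ whenever $i<j<l$. Equivalently, every set $\{i\mid z_i>s\}$ is an interval of integers.
\end{definition}

\begin{definition}[Sigmoidal Loss]
A loss is a continuous non-decreasing function $h:\R_+\to\R_+$ with $h(0)=0$. It is sigmoidal with threshold $\tau\in[0,\infty]$ if it is convex on $[0,\tau)$ and concave on $(\tau,\infty)$.
\end{definition}

Examples of sigmoidal losses are $t^p$ for every $p>0$, $\log(1+t^2)$, $1-e^{-t^2}$, $t^2/(1+t^2)$, $\min\{t^2,1\}$, and the Huber and Tukey losses.

We use Weyl's eigenvalue inequalities freely, together with the following facts \cite{bhatia,mirsky}.

\begin{theorem}\label{thm:classical}
Let $Y,Z\in\R^{m\times n}$. Then
\begin{enumerate}[label=(\roman*),leftmargin=*]
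\item $\sigma_{i+k}(Y)\le\sigma_i(Z)$ whenever $\rank(Y-Z)\le k$ and $i+k\le q$;
\item $|\sigma(Y)-\sigma(Z)|\prec_w\sigma(Y-Z)$.
\end{enumerate}
\end{theorem}

We call $(\alpha,\gamma;\beta)$ a \emph{Horn triple} of order $N$ if there are $H,P\in\Sym^N$ with $\lambda(H)=\alpha$, $\lambda(P)=\gamma$ and $\lambda(H+P)=\beta$. Horn's problem \cite{horn} asks which triples occur. It was solved by Klyachko \cite{klyachko} and Knutson and Tao \cite{kt}. The survey \cite{fulton} contains the statements below, including the real case.

\begin{theorem}\label{thm:horn}
The Horn triples of order $N$ form a rational polyhedral cone, cut out among non-increasing vectors by the trace identity and Horn's inequalities. If $\alpha,\gamma,\beta\in\cM_N$ have integer entries, they form a Horn triple if and only if the Littlewood--Richardson coefficient $c^{\beta}_{\alpha\gamma}$ is positive.
\end{theorem}

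Theorem~\ref{thm:horn} is needed only to identify the set $\cP$ below as a polytope and to prove Theorem~\ref{thm:dichotomy}(ii).

\section{Main Results}

\subsection{Non-decreasing Fidelities}

Our standing assumption on \eqref{prob:general} is the following.

\begin{assumption}\label{ass:monotone}
For problem \eqref{prob:general}:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F_1=f_1\circ\sigma$, $F_2=f_2\circ\sigma$ and $G=g\circ\sigma$ are spectral functions;
\item $f_1$ is non-decreasing, that is, $f_1(y)\le f_1(y')$ whenever $y\le y'$ in $\cM_q$.
\end{enumerate}
\end{assumption}

Let $a=\sigma(A)$ and write $A=U\Diag(a)V^T$, where $U$ and $V$ have $q$ orthonormal columns. For $x\in\cM_q$, the set of attainable residual spectra is
\[
\cS(x,a)=\{\sigma(X-A)\mid X\in\R^{m\times n},\ \sigma(X)=x\}.
\]
Let $S$ be the diagonal matrix with $S_{ii}=1$ if $x_i\ge a_i$ and $S_{ii}=-1$ otherwise. List the pairs $(a_i,x_i)$ with $S_{ii}=1$ by increasing $i$, followed by the pairs $(-a_i,-x_i)$ with $S_{ii}=-1$ by decreasing $i$. Call the resulting list $(\alpha_1,\beta_1),\dots,(\alpha_q,\beta_q)$. Both $\alpha$ and $\beta$ are non-increasing, $\alpha\le\beta$, and $\lambda(S\Diag(a))=\alpha$. Define
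\[
\cP(x,a)=\{y\in\cM_q\mid(\alpha,y;\beta)\text{ is a Horn triple}\}.
\]
By Theorem~\ref{thm:horn} this is a polytope, and by the trace identity each of its elements has sum $\|x-a\|_1$.

If $y\in\cP(x,a)$, there is $P\succeq0$ with $\lambda(P)=y$ and $\lambda(S\Diag(a)+P)=\beta$. The matrix
\begin{equation}\label{eq:lift}
X=A+USPV^T=US\big(S\Diag(a)+P\big)V^T
\end{equation}
then satisfies $\sigma(X)=x$ and $\sigma(X-A)=y$. Hence $\cP(x,a)\subseteq\cS(x,a)$.

To compare the two sets we need two lemmas. The first is an interpolation property. Bercovici, Li and Timotin \cite{blt} derived results of this kind from Horn's inequalities. Our proof is direct, and uses the perturbation of irreducible pairs that goes back to \cite{horn}.

\begin{lemma}\label{lem:shrink}
Let $H\preceq M$ in $\Sym^N$, and let $b$ be a non-increasing vector with $\lambda(H)\le b\le\lambda(M)$. Then there is $P\succeq0$ with $\lambda(H+P)=b$ and $\lambda(P)\le\lambda(M-H)$.
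\end{lemma}

\begin{proof}
We may assume that $H$ has distinct eigenvalues. Indeed, take $H=\Diag(\lambda(H))$, add $\eta\Diag(N,\dots,1)$ to both $H$ and $M$, and replace $b$ by its componentwise maximum with the new $\lambda(H)$. The hypotheses are preserved, and the general case follows by compactness as $\eta\downarrow0$.

Consider all pairs $H'\preceq M'$ with $\lambda(H')=\lambda(H)$, $\lambda(M')\ge b$ and $\lambda(M'-H')\le\lambda(M-H)$. They form a nonempty compact set. Choose a pair minimizing $\trace M'$ and rename it $(H,M)$. It suffices to show that $\lambda(M)=b$.

Suppose not. Let $i$ be the last index with $s:=\lambda_i(M)>b_i$. Then $M$ has exactly $i$ eigenvalues in $[s,\infty)$, while $H$ has fewer. Lowering one copy of $s$ slightly preserves the inequality $\lambda(M)\ge b$. Decompose $\R^N$ orthogonally into minimal common invariant subspaces of $H$ and $M$, and call the corresponding restrictions blocks. On a block, a symmetric matrix commuting with both restrictions is scalar, because its eigenspaces are common invariant subspaces.

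Let $(H_0,M_0)$ be a direct sum of blocks such that $P_0=M_0-H_0\ne0$ and $M_0v=sv$ for a unit vector $v$. For orthogonal $Q_1,Q_2$ and real $\delta,\varepsilon$, put
\[
\Phi(Q_1,Q_2,\delta,\varepsilon)=Q_1(M_0-\varepsilon vv^T)Q_1^T-Q_2H_0Q_2^T-(1-\delta)P_0 .
\]
This map vanishes at $(I,I,0,0)$, and taking traces shows that $\varepsilon=\delta\trace P_0$ at every zero. A zero with small $\varepsilon>0$ therefore lowers one copy of $s$, leaves the other eigenvalues of $M$ and those of $H$ unchanged, and shrinks a direct summand of $M-H$. This contradicts minimality. We find such a zero in each of two cases. Note that a symmetric matrix orthogonal to the derivatives of $\Phi$ in $Q_1$ and $Q_2$ at $(I,I,0,0)$ commutes with $M_0$ and $H_0$.

\emph{Case 1: $s$ is an eigenvalue of $M$ on a block where $M\ne H$.} Take this block as $(H_0,M_0)$. A symmetric matrix orthogonal to the derivatives in $(Q_1,Q_2,\delta)$ is scalar and orthogonal to $P_0$, so it is zero. The derivative in these variables is thus surjective, and the implicit function theorem gives a zero for every small $\varepsilon$.

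\emph{Case 2: there is no such block.} Then $s$ belongs to a block on which $M=H$, necessarily the $1\times1$ block $(s,s)$. By the count above, there is another block $(H_1,M_1)$ on which $M_1$ has more eigenvalues in $[s,\infty)$ than $H_1$. In particular $M_1\neq H_1$, so $s$ is not an eigenvalue of $M_1$. Nor is it an eigenvalue of $H_1$, since $H$ has distinct eigenvalues. By counting dimensions, some $w\ne0$ lies in the spectral subspace of $M_1$ for $(s,\infty)$ and in that of $H_1$ for $(-\infty,s)$. Hence
\[
\kappa:=w^T(M_1-sI)^{-1}w-w^T(H_1-sI)^{-1}w>0 .
\]
Take $H_0=H_1\oplus(s)$ and $M_0=M_1\oplus(s)$, with $v$ the last coordinate vector. A symmetric matrix commuting with both has the form $z_1I\oplus(z_2)$, and it is zero if it is also orthogonal to $P_0$ and $vv^T$. So the full derivative of $\Phi$ is surjective, and $\Phi^{-1}(0)$ is a smooth manifold near $(I,I,0,0)$.

Since $M_1-sI$ and $H_1-sI$ are invertible, there are skew-symmetric $K_1,K_2$, supported on the last row and column, with
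\[
K_1M_0-M_0K_1=K_2H_0-H_0K_2=\begin{pmatrix}0&w\\w^T&0\end{pmatrix}.
\]
Thus $(K_1,K_2,0,0)$ is tangent to the manifold. Take a smooth curve in the manifold with this tangent, parametrized by $r$. Along it, $M(r)=Q_1(M_0-\varepsilon vv^T)Q_1^T$ and $H(r)=Q_2H_0Q_2^T$ differ by a multiple of $P_0$. They therefore share their last column $(p,e)$, where $p=rw+O(r^2)$ and $e\in\R$. Let $M_{11}(r)$ and $H_{11}(r)$ be their leading blocks. Since $s$ is an eigenvalue of $H(r)$ and $s-\varepsilon$ is an eigenvalue of $M(r)$, Schur complements give
\[
e-s=p^T\big(H_{11}(r)-sI\big)^{-1}p,\qquad e-s+\varepsilon=p^T\big(M_{11}(r)-(s-\varepsilon)I\big)^{-1}p .
\]
Subtracting, we get $\varepsilon=\kappa r^2+o(r^2)$, which is positive for small $r\neq0$.
\end{proof}

\begin{lemma}\label{lem:delete}
If $H\in\Sym^N$, $P\succeq0$ and $\lambda_j(H+P)=\lambda_j(H)=s$, then there is a unit vector $v$ with $Hv=sv$ and $Pv=0$.
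\end{lemma}

\begin{proof}
Choose a unit vector $v$ in the span of the first $j$ eigenvectors of $H$ and in the span of the last $N-j+1$ eigenvectors of $H+P$. Then $s\le v^THv\le v^T(H+P)v\le s$. Equality in the first step gives $Hv=sv$, and equality in the second gives $Pv=0$.
\end{proof}

\begin{theorem}\label{thm:pareto}
Let $x,a\in\cM_q$. For every $y\in\cS(x,a)$ there is $y'\in\cP(x,a)$ with $y'\le y$. Consequently, the following are equivalent for $y\in\cS(x,a)$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $y$ is componentwise minimal in $\cS(x,a)$;
\item $y\in\cP(x,a)$;
\item $\sum_iy_i=\|x-a\|_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y=\sigma(X-A)$ with $\sigma(X)=x$. For $Z\in\R^{m\times n}$, the matrix $\widehat Z=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma_i(Z)$ and $|m-n|$ further zeros. Let $E$ be the positive part of $\widehat X-\widehat A$, so that $\lambda(E)=(y,0)$. The matrix $M=\widehat A+E$ satisfies $M\succeq\widehat A$ and $M\succeq\widehat X$. Lemma~\ref{lem:shrink} therefore applies with $H=\widehat A$ and with $b$ the componentwise maximum of $\lambda(\widehat A)$ and $\lambda(\widehat X)$. It gives $P\succeq0$ with $\lambda(\widehat A+P)=b$ and $\lambda(P)\le(y,0)$.

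The pairs $(\lambda_j(\widehat A),b_j)$ are
\[
(a_i,\max\{a_i,x_i\}),\qquad(0,0),\qquad(-a_i,\max\{-a_i,-x_i\}).
\]
They consist of the $q$ pairs $(\alpha_i,\beta_i)$ and further pairs with equal entries. Using Lemma~\ref{lem:delete}, remove the latter one at a time by restricting to $v^\perp$. Each restriction deletes one zero eigenvalue of $P$. What remains is a Horn triple $(\alpha,y';\beta)$ with $0\le y'\le y$.

This proves the first assertion, and with it (i)$\Rightarrow$(ii). The trace identity gives (ii)$\Rightarrow$(iii). Finally, every element of $\cS(x,a)$ has sum at least $\|x-a\|_1$, so (iii)$\Rightarrow$(i).
\end{proof}

We call two problems \emph{equivalent} if they have the same optimal value and one attains it exactly when the other does.

\begin{corollary}\label{cor:horn}
Under Assumption~\ref{ass:monotone}, problem \eqref{prob:general} is equivalent to
\begin{equation}\label{prob:horn}
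\min_{x,y\in\cM_q}\ f_1(y)+\mu f_2(x)\quad\st\quad g(x)\le c,\quad y\in\cP(x,a).
\end{equation}
Each optimal $(x,y)$ yields through \eqref{eq:lift} an optimal matrix $A+USPV^T$ with $P\succeq0$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:lift} turns a feasible $(x,y)$ into a feasible matrix with the same objective value. Conversely, for a feasible $X$, Theorem~\ref{thm:pareto} gives a feasible pair $(\sigma(X),y')$ with $f_1(y')\le F_1(X-A)$.
\end{proof}

\subsection{Fidelities with Unimodal Gradient}

We now identify the part of $\cP(x,a)$ that matters for a large class of fidelities. For $0\le k\le q$, define $d^k=d^k(x,a)\in\R_+^{q-k}$ by
\[
d^k_i=\max\{x_{i+k}-a_i,\ a_{i+k}-x_i,\ 0\}.
\]
Thus $d^0=|x-a|$ and $d^q$ is empty. For $t\ge0$ and $y\in\cM_q$, put
\[
R_k(y;t)=\sum_{i>k}(y_i-t)_+,\qquad\rho_k(t)=\sum_i(d^k_i-t)_+,\qquad\ell_k(t)=\rho_{k-1}(t)-\rho_k(t)\quad(k\ge1).
\]
Define the polyhedron
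\[
\cQ(x,a)=\{y\in\cM_q\mid d^k\prec_w(y_{k+1},\dots,y_q)\text{ for }0\le k<q\}.
\]
By \eqref{eq:hinge}, a vector $y\in\cM_q$ lies in $\cQ(x,a)$ exactly when $R_k(y;t)\ge\rho_k(t)$ for all $k$ and $t$. We call $y$ \emph{tight} at $(k,t)$ if equality holds there.

These inequalities are of Thompson--Freede type \cite{tf}; a two-sided form of them is used in \cite{audenaert}. For integer data, the vectors $d^k$ are the row overlaps of the skew diagram $\beta/\alpha$, studied in \cite{rsw,mcnamara}.

\begin{lemma}\label{lem:overlap}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $d^k$ is a rearrangement of $\big((\beta_{i+k}-\alpha_i)_+\big)_{i\le q-k}$.
\item $\ell_1(t)\ge\dots\ge\ell_q(t)\ge0$.
\item Let $k\ge1$ and $\Delta_k=\max_id^{k-1}_i$. Deleting one entry $\Delta_k$ from $d^{k-1}$ leaves a vector that is at least $d^k$ componentwise. The function $t+\ell_k(t)$ is non-increasing on $[0,\Delta_k]$, and $\ell_k(t)>0$ exactly when $t<\Delta_k$.
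\item $\cS(x,a)\subseteq\cQ(x,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $i\le i'$ and $x_{i'}>a_i$, then $x_j>a_j$ for all $i\le j\le i'$, so these indices are consecutive in the list defining $\alpha$ and $\beta$. The same holds, in reverse order, if $a_{i'}>x_i$. Moreover, a positive difference $\beta_{j+k}-\alpha_j$ cannot involve both parts of the list, since the first part is nonnegative and the second is nonpositive. Hence the positive entries of the two vectors correspond.

(ii) Let $\xi_t(s)=\#\{i\mid\beta_i>s\}-\#\{i\mid\alpha_i+t>s\}$. The number of $i$ with $\alpha_i+t\le s<\beta_{i+k}$ is $(\xi_t(s)-k)_+$. By (i), $\rho_k(t)=\int_\R(\xi_t(s)-k)_+\,ds$. So $\ell_k(t)$ is the Lebesgue measure of $\{s\mid\xi_t(s)\ge k\}$.

(iii) The first claim follows from $d^k_i\le\min\{d^{k-1}_i,d^{k-1}_{i+1}\}$. Let $\tilde d$ be the shortened vector. Then
\[
\ell_k(t)=(\Delta_k-t)_++\sum_i\big[(\tilde d_i-t)_+-(d^k_i-t)_+\big].
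\]
Each bracket is nonnegative and non-increasing, and vanishes for $t\ge\Delta_k$.

(iv) Let $y=\sigma(X-A)$. Write $X-A=L+E$ with $\rank L\le k$ and $\sigma(E)=(y_{k+1},\dots,y_q,0,\dots,0)$. Put $w=\sigma(A+E)$. Theorem~\ref{thm:classical}(i) gives $x_{i+k}\le w_i$ and $w_{i+k}\le x_i$. Hence
\[
(d^k_i-t)_+\le(w_i-a_i-t)_++(a_{i+k}-w_{i+k}-t)_+ .
\]
Summing and applying Theorem~\ref{thm:classical}(ii), we get $\rho_k(t)\le\sum_j(|w_j-a_j|-t)_+\le R_k(y;t)$.
\end{proof}

In general these bounds cannot all be attained at once. They can, however, be attained along any monotone staircase. A \emph{threshold vector} is a vector $\theta\in\R^q$ with $0\le\theta_1\le\dots\le\theta_q$. With $\theta_0=0$ and $\theta_{q+1}=\infty$, its \emph{path} is the set of points $(k,t)$ with $0\le k\le q$ and $\theta_k\le t\le\theta_{k+1}$. For a function $h:\R_+\to\R$ with $h(0)=0$ and for $1\le k\le q$, put
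\begin{equation}\label{eq:psi}
\psi_k[h](t)=h\big(t+\ell_k(t)\big)-h(t)+\sum_ih\big(\min\{d^{k-1}_i,t\}\big)-\sum_ih\big(\min\{d^k_i,t\}\big).
\end{equation}
The next construction is a matrix counterpart of removing strips from a skew diagram to find extreme terms of a skew Schur function; compare \cite{gutschwager,mcnamara}.

\begin{proposition}\label{prop:construct}
For every $x\in\cM_q$ and every threshold vector $\theta$, there is an explicit matrix $X^\theta$ of the form \eqref{eq:lift} with $\sigma(X^\theta)=x$, such that $\nu^\theta:=\sigma(X^\theta-A)$ has the following properties:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\nu^\theta$ is tight at every point of the path of $\theta$;
\item $\sum_ih(\nu^\theta_i)=\sum_k\psi_k[h](\theta_k)$ for every function $h$ with $h(0)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
After permuting coordinates, we need a suitable $P\succeq0$ with $\lambda(\Diag(\alpha)+P)=\beta$. We build it as a direct sum of blocks, each using equally many entries of $\alpha$ and $\beta$. Put $\delta^k_i=\beta_{i+k}-\alpha_i$ for $i\le q-k$, and
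\[
I_0=\{1,\dots,q\},\qquad I_k=\{i\mid\delta^k_i>\theta_k\}\quad(k\ge1),\qquad I_k'=\{i\mid\delta^k_i>\theta_{k+1}\}\subseteq I_k .
\]
There are stages $k=0,\dots,q-1$. At the start of stage $k$, the unused entries are $\alpha_i$ and $\beta_{i+k}$ for $i\in I_k$.

For each $i\in I_k\setminus I_k'$, match $\alpha_i$ with $\beta_{i+k}$. This gives a \emph{scalar block} of $P$ with value $\delta_i^k\in[\theta_k,\theta_{k+1}]$.

If $i\in I_{k+1}$, then both $i$ and $i+1$ lie in $I_k'$; link them. The links divide $I'_k$ into runs $[u_1,v_1],\dots,[u_r,v_r]$, listed from left to right, where $r=|I_k'|-|I_{k+1}|$. Put $b_j=\beta_{u_j+k}$ and $e_j=\alpha_{v_j}+\theta_{k+1}$. Since $u_j\in I'_k$ and $v_j\notin I_{k+1}$, we have
\[
b_1>e_1\ge b_2>e_2\ge\dots\ge b_r>e_r .
\]
We may therefore define $w\in\R^r_+$ by
\[
w_j^2=\frac{\prod_{i}(b_i-e_j)}{\prod_{i\ne j}(e_i-e_j)} .
\]
The matrix $\Diag(e)+ww^T$ has eigenvalues $b_1,\dots,b_r$, as one sees by evaluating its characteristic polynomial at $e_1,\dots,e_r$. Give $P$ the block $\theta_{k+1}I+ww^T$ on the coordinates $v_1,\dots,v_r$; this block is empty if $r=0$. Taking traces and using Lemma~\ref{lem:overlap}(i), we find
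\[
\|w\|_2^2=\sum_{i\in I_k'}(\delta_i^k-\theta_{k+1})-\sum_{i\in I_{k+1}}(\delta^{k+1}_i-\theta_{k+1})=\ell_{k+1}(\theta_{k+1}).
\]
The unused entries are now $\alpha_i$ and $\beta_{i+k+1}$ for $i\in I_{k+1}$, as required. Since $I_q$ is empty, all entries are eventually used. This defines $P$ and $X^\theta$.

For (i), let $\theta_k\le t\le\theta_{k+1}$ with $k<q$; the case $k=q$ is trivial. Remove from $P$ the $k$ terms $ww^T$ of the stages before $k$, and call the result $P'$. By Theorem~\ref{thm:classical}(i), $R_k(\nu^\theta;t)\le\sum_i(\lambda_i(P')-t)_+$. The blocks of $P'$ from earlier stages have eigenvalues at most $\theta_k$ and contribute nothing. Each scalar block of stage $k$ contributes $(\delta_i^k-t)_+$. All other blocks have eigenvalues at least $\theta_{k+1}$, total order $|I'_k|$ and total trace $\sum_{i\in I_k'}\delta^k_i$. Hence $R_k(\nu^\theta;t)\le\rho_k(t)$. Lemma~\ref{lem:overlap}(iv) gives the reverse inequality.

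For (ii), the block $\theta_{k+1}I+ww^T$ of stage $k$ contributes
\[
h\big(\theta_{k+1}+\ell_{k+1}(\theta_{k+1})\big)+\big(|I'_k|-|I_{k+1}|-1\big)h(\theta_{k+1}),
\]
a formula that remains correct for an empty block. The scalar blocks of stage $k$ contribute
\[
\sum_i\big[h(\min\{d_i^k,\theta_{k+1}\})-h(\min\{d^k_i,\theta_k\})\big]-|I_k'|h(\theta_{k+1})+|I_k|h(\theta_k).
\]
On summing over $k$, the terms involving cardinalities cancel, and (ii) follows.
\end{proof}

If $\theta_1\ge\|x-a\|_\infty$, all blocks are scalar and $X^\theta=U\Diag(x)V^T$ is the matrix used in \cite{dlz}. The next theorem says exactly when the larger family suffices.

\begin{theorem}\label{thm:unimodal}
Suppose that Assumption~\ref{ass:monotone} holds and that $f_1$ is continuously differentiable on $\cM_q$. The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\nabla f_1(y)$ is unimodal for every $y\in\cM_q$;
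\item for every $A\in\R^{m\times n}$ and $x\in\cM_q$, some $X^\theta$ minimizes $F_1(X-A)$ subject to $\sigma(X)=x$.
\end{enumerate}
If they hold, problem \eqref{prob:general} is equivalent to
\begin{equation}\label{prob:shifted}
\begin{aligned}
\min_{x,y\in\cM_q}\quad&f_1(y)+\mu f_2(x)\\
\st\quad&g(x)\le c,\qquad d^k(x,a)\prec_w(y_{k+1},\dots,y_q),\quad k=0,\dots,q-1,
\end{aligned}
\end{equation}
and for each optimal $x$ some $X^\theta$ is optimal for \eqref{prob:general}.
\end{theorem}

\begin{proof}
Assume (i), fix $x$ and $a$, and write $\cQ=\cQ(x,a)$. We show that some $\nu^\theta$ minimizes $f_1$ on $\cQ$. Since $\nu^\theta\in\cS(x,a)\subseteq\cQ$, this proves (ii) and the statements about \eqref{prob:shifted}. Below, a \emph{minimizer} means a minimizer of $f_1$ on $\cQ$. Note that $\nabla f_1\ge0$.

\emph{Step 1: linear functions.} Let $y\in\cQ$, and let $z\ge0$ be unimodal. Then $z$ is a nonnegative combination of the indicators of its nonempty superlevel sets, which are nested intervals $\{k+1,\dots,j\}$ inside its support. The associated points $(k,y_j)$ are totally ordered componentwise, so some path passes through all of them. For any $\theta$ with such a path, and any of these intervals,
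\[
\sum_{i=k+1}^j(\nu^\theta_i-y_j)\le R_k(\nu^\theta;y_j)=\rho_k(y_j)\le R_k(y;y_j)=\sum_{i=k+1}^j(y_i-y_j).
\]
Hence $\langle z,\nu^\theta-y\rangle\le0$.

\emph{Step 2: some minimizer is tight at $(0,0)$.} For $\varepsilon>0$, the function $f_1(y)+\varepsilon\langle\one,y\rangle$ is coercive on $\cQ$; let $y^\varepsilon$ minimize it. Apply Step 1 with $z=\nabla f_1(y^\varepsilon)$. First-order optimality then gives $\langle\one,y^\varepsilon\rangle\le\langle\one,\nu^\theta\rangle=\rho_0(0)$. So $y^\varepsilon$ lies in the compact set of points of $\cQ$ that are tight at $(0,0)$. Any cluster point as $\varepsilon\downarrow0$ is a minimizer in this set.

\emph{Step 3: points that are tight along an initial segment.} Let $\Gamma$ be the initial segment of a path, from $(0,0)$ to $(k,t)$, with thresholds $\theta_1\le\dots\le\theta_k\le t$ satisfying $\ell_i(\theta_i)>0$. Let $\cQ_\Gamma$ be the set of $y\in\cQ$ that are tight along $\Gamma$. It is compact and convex, because the functions $R_i(\cdot\,;s)$ are convex and tightness in $\cQ$ means $R_i(y;s)\le\rho_i(s)$. It contains $\nu^\theta$ whenever the path of $\theta$ extends $\Gamma$. Put
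\[
j=k+\#\{i\mid d^k_i>t\},\qquad J=J(k,t)=\{k+1,\dots,j\}.
\]
If $y\in\cQ$ is tight at $(k,t)$, weak majorization gives $\sum_{i\in J}(y_i-t)\ge\rho_k(t)=\sum_{i>k}(y_i-t)_+$. Therefore
\begin{equation}\label{eq:window}
y_i\ge t\quad(i\in J),\qquad y_i\le t\quad(i>j),\qquad\sum_{i\in J}(y_i-t)=\rho_k(t).
\end{equation}

All elements of $\cQ_\Gamma$ agree outside $J$. Indeed, for $i\le k$, tightness at $(i-1,\theta_i)$ and $(i,\theta_i)$ gives $y_i=\theta_i+\ell_i(\theta_i)$. For $s\le t$, choose $k'$ with $(k',s)\in\Gamma$. Then
\[
\sum_{i>j}(y_i-s)_+=\rho_{k'}(s)-\sum_{k'<i\le j}(y_i-s),
\]
and the right side does not depend on $y\in\cQ_\Gamma$. The left side vanishes for $s\ge t$. As a function of $s$, it determines $y_{j+1},\dots,y_q$.

In particular, if $J$ is empty, $\cQ_\Gamma$ consists of a single vector $\nu^\theta$. In general, let $y\in\cQ_\Gamma$, and apply Step 1 to $\nabla f_1(y)$ with its entries outside $J$ set to zero. By \eqref{eq:window}, the points in Step 1 are componentwise at least $(k,t)$. So
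\begin{equation}\label{eq:descent}
\langle\nabla f_1(y),\nu^\theta-y\rangle\le0\quad\text{for some $\theta$ whose path extends $\Gamma$.}
\end{equation}

\emph{Step 4: extending the segment.} Suppose that $\cQ_\Gamma$ contains a minimizer and that $J$ is nonempty. Let $\delta$ be the smallest entry of $d^k$ exceeding $t$. For $y\in\cQ_\Gamma$ and $s\in[t,\delta]$, \eqref{eq:window} gives $\rho_k(s)=\sum_{i\in J}(y_i-s)$ and $R_k(y;s)=\sum_{i\in J}(y_i-s)_+$. Thus $y$ is tight at $(k,s)$ if and only if $y_j\ge s$.

Let $u$ be the largest value of $\min\{y_j,\delta\}$ over the minimizers in $\cQ_\Gamma$. Extend $\Gamma$ to $(k,u)$; the new $\cQ_\Gamma$ still contains a minimizer. If $u=\delta$, the set $J$ has become smaller.

Suppose instead that $u<\delta$. Then $J$ is unchanged, and every minimizer in $\cQ_\Gamma$ has $y_j=u$. Every $y\in\cQ_\Gamma$ satisfies
\[
y_{k+1}-u=R_k(y;u)-R_{k+1}(y;u)\le\ell_{k+1}(u),
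\]
with equality exactly when $y$ is tight at $(k+1,u)$. We claim that some minimizer attains equality. Put
\[
\pi(y)=y_{k+1}+Ky_j,\qquad\pi_0=u+\ell_{k+1}(u)+Ku,
\]
where $K$ exceeds the Lipschitz constant of $\ell_{k+1}$ and is so large that $K\delta\ge\pi_0$. Let the path of $\theta$ extend $\Gamma$, and put $s=\theta_{k+1}\ge u$. If $s\ge\delta$, then $\nu^\theta_j\ge\delta$. If $s<\delta$, then $\nu^\theta_j\ge s$ and $\nu^\theta_{k+1}=s+\ell_{k+1}(s)$. In both cases $\pi(\nu^\theta)\ge\pi_0$.

Now let $y^\varepsilon$ minimize $f_1-\varepsilon\pi$ on $\cQ_\Gamma$. By \eqref{eq:descent} and first-order optimality, $\pi(y^\varepsilon)\ge\pi_0$. A cluster point $y$ as $\varepsilon\downarrow0$ is a minimizer with $\pi(y)\ge\pi_0$. Since $y_j=u$, the claim follows. We may thus extend $\Gamma$ to $(k+1,u)$ by setting $\theta_{k+1}=u$. Here $\ell_{k+1}(u)>0$ by Lemma~\ref{lem:overlap}(iii).

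Start with $\Gamma=\{(0,0)\}$, as Step 2 allows. Each application of Step 4 either increases $k$, or keeps $k$ and decreases $|J|$. After finitely many applications $J$ is empty, and some $\nu^\theta$ is a minimizer.

\emph{Step 5: (ii) implies (i).} Suppose that $z=\nabla f_1(x)$ is not unimodal. By continuity we may assume $x_1>\dots>x_q>0$. Some set $T=\{i\mid z_i>s\}$ is not an interval; put $p=|T|$. Let $a$ consist of $p$ entries $\varepsilon$ followed by zeros, where $\varepsilon>0$ is smaller than $x_q$ and all gaps $x_i-x_{i+1}$. Diagonal matrices show that $x-\varepsilon\one_T\in\cS(x,a)$.

Write $\nu^\theta=x-\varepsilon e$. Here $\alpha=a$ and $\beta=x$, so Weyl's inequalities and the trace identity place $e$ in the set $\mathcal E=\{e\in[0,1]^q\mid\sum_ie_i=p\}$. The entries $d^k_i=x_{i+k}-a_i$ are strictly decreasing in $i$. By \eqref{eq:window}, $\sum_{i\in J}e_i=\min\{p,|J|\}$ for every $J=J(k,t)$ along the path.

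Now $J(k,t)=\{i>k\mid x_i-a_{i-k}>t\}$. Along the path this interval shrinks from $\{1,\dots,q\}$ to the empty set. As $t$ grows, it loses its right endpoint, one index at a time. When $k$ increases by one, it loses $k+1$ and at most one other index, which must be its right endpoint. Choose consecutive intervals $J\supset J'$ with $|J|\ge p>|J'|$. Then $e=0$ outside $J$ and $e=1$ on $J'$, so $e$ is unimodal.

The unimodal vectors in $\mathcal E$ form a compact set that omits $\one_T$, the unique maximizer of $\langle z,\cdot\rangle$ on $\mathcal E$. Hence $\langle z,e\rangle\le\langle z,\one_T\rangle-\eta$ for some $\eta>0$ independent of $\varepsilon$ and $\theta$. It follows that $f_1(\nu^\theta)\ge f_1(x-\varepsilon\one_T)+\eta\varepsilon-o(\varepsilon)$, uniformly in $\theta$. So (ii) fails for small $\varepsilon$.
\end{proof}

The majorization constraints in \eqref{prob:shifted} amount to $q(q+1)/2$ inequalities, each jointly convex in $(x,y)$. The reduction in \cite{dlz} keeps only the case $k=0$. By the Schur--Ostrowski criterion \cite{moa}, its hypothesis says that the entries of $\nabla f_1$ are nonnegative and non-increasing. Theorem~\ref{thm:unimodal} also covers the smooth non-decreasing Schur-concave fidelities, and all weighted sums $\sum_iz_i\sigma_i(X-A)$ with nonnegative unimodal weights. Examples of the latter are trimmed nuclear norms and the median singular value.

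\subsection{Separable Fidelities}\label{sec:separable}

Finally, let $F_1(Z)=\sum_ih(\sigma_i(Z))$ for a loss $h$, and define the reduced fidelity
\[
D_h(x,a)=\min_{y\in\cS(x,a)}\sum_ih(y_i)=\min_{y\in\cP(x,a)}\sum_ih(y_i).
\]
Problem \eqref{prob:general} is then equivalent to the problem in $q$ variables
\begin{equation}\label{prob:separable}
\min_{x\in\cM_q}\ D_h(x,a)+\mu f_2(x)\quad\st\quad g(x)\le c .
\end{equation}
How useful this is depends on whether $D_h$ can be written down.

\begin{theorem}\label{thm:dichotomy}
Let $h$ be continuous and non-decreasing on $\R_+$ with $h(0)=0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $h$ is sigmoidal with threshold $\tau$, then for all $q$ and all $x,a\in\cM_q$,
\begin{equation}\label{eq:closed}
D_h(x,a)=\sum_{k=1}^q\ \min_{t\ge0}\ \psi_k[h](t),
\end{equation}
with $\psi_k$ given by \eqref{eq:psi}. The minimizers $\theta_k$ on the right can be chosen with $\theta_1\le\dots\le\theta_q\le\tau$, and then $X^\theta$ attains $D_h(x,a)$.
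\item If $h$ is not sigmoidal, there are numbers $0\le u<v$ and $\varepsilon>0$, depending only on $h$, with the following property. Let $N\ge1$, and let $b,b',e\in\cM_N$ satisfy $\|b\|_1+\|b'\|_1=\|e\|_1\le\varepsilon$. Then the vectors $x=(v\one+b,\ u\one+b')$ and $a=(e,0)$ in $\cM_{2N}$ satisfy
\[
D_h(x,a)\ge N\big(h(u)+h(v)\big),
\]
with equality if and only if $(b,b';e)$ is a Horn triple.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
The function $\psi_k[h]$ is continuous, and it is constant on $[\Delta_k,\infty)$. So both sides of \eqref{eq:closed} depend only on $h$ on a bounded interval $[0,T]$, and they are continuous under uniform convergence there. Interpolate $h$ linearly on a fine grid of $[0,T]$ containing $\min\{\tau,T\}$, and extend it by a constant. We may thus assume that $h$ is piecewise linear and eventually constant, and that $\tau$ is finite. Ordered minimizers for the original $h$ are then obtained as cluster points. Let $\Lambda$ exceed every slope of $h$.

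For $s\in[0,\Lambda]$, let $\omega(s)$ be the smallest minimizer of $h(t)-st$ on $[0,\tau]$. It is non-decreasing in $s$. For $z\in[0,\Lambda]$, define
\[
h_z(u)=\int_0^z(u-\omega(s))_+\,ds,\qquad r_z=h-h_z,\qquad\kappa(z)=\max_{u\ge0}r_z(u).
\]
Away from the breakpoints, $h_z'=\min\{z,h'\}$ on $(0,\tau)$ and $h_z'=z$ on $(\tau,\infty)$. Hence $r_z'=(h'-z)_+$ on $(0,\tau)$ and $r'_z=h'-z$ on $(\tau,\infty)$. In particular, $r_z$ vanishes on $[0,\omega(z)]$. Let $\zeta(u)=\Lambda$ for $u\le\tau$, and let $\zeta(u)$ be the right derivative of $h$ at $u$ for $u>\tau$. Then $\zeta$ is non-increasing, and
\begin{equation}\label{eq:touch}
r_{\zeta(u)}\text{ is non-decreasing on }[0,u],\qquad r_{\zeta(u)}(u)=\kappa(\zeta(u)).
\end{equation}
We compare both sides of \eqref{eq:closed} with the minima of the continuous functions
\[
\chi_k(z)=\kappa(z)+\int_0^z\ell_k(\omega(s))\,ds,\qquad z\in[0,\Lambda].
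\]

\emph{Lower bound.} Let $y\in\cS(x,a)$. The numbers $z_i=\zeta(y_i)$ are non-decreasing in $i$. Put $k(s)=\#\{i\mid z_i\le s\}$. By \eqref{eq:touch}, Lemma~\ref{lem:overlap}(iv) and the identity $\rho_k=\sum_{i>k}\ell_i$,
\begin{align*}
\sum_ih(y_i)&=\sum_i\kappa(z_i)+\int_0^\Lambda R_{k(s)}(y;\omega(s))\,ds\\
&\ge\sum_i\kappa(z_i)+\int_0^\Lambda\rho_{k(s)}(\omega(s))\,ds=\sum_i\chi_i(z_i).
\end{align*}
Hence $D_h(x,a)\ge\sum_k\min\chi_k$.

\emph{Comparison of $\psi_k[h]$ and $\chi_k$.} The expression $\psi_k[h]$ is linear in $h$. For the hinge function $\varphi_s(u)=(u-s)_+$, formula \eqref{eq:psi} and Lemma~\ref{lem:overlap}(iii) give
\begin{equation}\label{eq:psihinge}
\psi_k[\varphi_s](t)=\ell_k(s)\quad(s\le t),\qquad\psi_k[\varphi_s](t)=\big(t+\ell_k(t)-s\big)_+\ge\ell_k(s)\quad(s>t).
\end{equation}
Given $z$, take $t=\omega(z)$. Then $\psi_k[h_z](t)=\int_0^z\ell_k(\omega(s))\,ds$ and $\psi_k[r_z](t)=r_z(t+\ell_k(t))\le\kappa(z)$. Hence
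\begin{equation}\label{eq:compare}
\psi_k[h](\omega(z))\le\chi_k(z).
\end{equation}
Conversely, given $t\le\Delta_k$, put $u=t+\ell_k(t)$ and $z=\zeta(u)$. By \eqref{eq:psihinge}, $\psi_k[h_z](t)\ge\int_0^z\ell_k(\omega(s))\,ds$. In $\psi_k[r_z](t)$, the term coming from a largest entry of $d^{k-1}$ cancels $-r_z(t)$. The remaining entries of $d^{k-1}$ dominate those of $d^k$, and $r_z$ is non-decreasing on $[0,t]$. So $\psi_k[r_z](t)\ge r_z(u)=\kappa(z)$. Therefore $\psi_k[h](t)\ge\chi_k(z)$, and we conclude that $\min\psi_k[h]=\min\chi_k$.

\emph{Attainment.} Let $z_k^*$ be the smallest minimizer of $\chi_k$. By Lemma~\ref{lem:overlap}(ii), $\chi_k-\chi_{k+1}$ is non-decreasing. Hence, for $z<z_k^*$,
\[
\chi_{k+1}(z)-\chi_{k+1}(z^*_k)\ge\chi_k(z)-\chi_k(z_k^*)>0,
\]
which shows that $z^*_{k+1}\ge z_k^*$. The numbers $\theta_k=\omega(z_k^*)\le\tau$ thus form a threshold vector, and $\theta_k$ minimizes $\psi_k[h]$ by \eqref{eq:compare}. By Proposition~\ref{prop:construct}(ii), $X^\theta$ attains the lower bound.
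\end{proof}

\begin{proof}[Proof of (ii)]
We first claim that there are points $0\le t_1<t_2<t_3<t_4$ such that the chord of $h$ over $[t_2,t_3]$ has smaller slope than the chords over $[t_1,t_2]$ and $[t_3,t_4]$. Otherwise, the slopes of the linear interpolant of $h$ on the grid $2^{-j}\mathbb Z_+$ never have a strict decrease followed later by a strict increase, since a stretch of equal slopes can be merged into one chord. Each interpolant is then sigmoidal. Along a subsequence their thresholds converge in $[0,\infty]$, so $h$ is sigmoidal, a contradiction.

For all $z$ in an open interval, the function $\phi(t)=h(t)-zt$ therefore satisfies
\[
\phi(t_1)<\phi(t_2),\qquad\phi(t_3)<\min\{\phi(t_2),\phi(t_4)\}.
\]
The minimum of $\phi$ on a compact interval is concave in $z$, and the minimizer is unique wherever this minimum is differentiable in $z$. Choose $z$ so that $\phi$ has a unique minimizer $u$ on $[0,t_2]$ and a unique minimizer $v$ on $[t_2,t_4]$. Then $u<t_2<v<t_4$. Put $\varepsilon=\min\{t_2-u,\ v-t_2,\ t_4-v\}$ and $L=v-u\ge\varepsilon$.

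For the given $x$ and $a$ we have $x\ge a$, so $\alpha=a$ and $\beta=x$. Let $y\in\cP(x,a)$. Weyl's inequalities give $x_i-a_1\le y_i\le x_i$. Hence $y_i\in[t_2,t_4]$ for $i\le N$, and $y_i\in[0,t_2]$ for $i>N$. Also $\sum_iy_i=N(u+v)$. It follows that
\[
\sum_ih(y_i)=zN(u+v)+\sum_i\phi(y_i)\ge N\big(h(u)+h(v)\big),
\]
with equality exactly when $y=(v\one,u\one)$. By Theorem~\ref{thm:pareto}, this proves the inequality. After subtracting $uI$, we also see that equality holds if and only if
\begin{equation}\label{eq:bigtriple}
\big((e,0),\ (L\one,0);\ (L\one+b,\,b')\big)\ \text{ is a Horn triple of order }2N.
\end{equation}

It remains to show that \eqref{eq:bigtriple} holds exactly when $(b,b';e)$ is a Horn triple. Regard $(b,b',e,L)$ as variables, subject to $b,b',e\in\cM_N$ and $\|b\|_1+\|b'\|_1=\|e\|_1\le L$. By Theorem~\ref{thm:horn}, each of the two conditions defines a rational polyhedral cone, so it suffices to compare their integer points. For integer data, the skew diagram $(L\one+b,b')/(L\one)$ consists of the diagrams of $b$ and $b'$, placed in disjoint rows and columns. Its skew Schur function is therefore the product $s_bs_{b'}$. Comparing the coefficients of $s_e$ gives
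\[
c^{(L\one+b,\,b')}_{e,\,L\one}=c^{e}_{b\,b'},
\]
and Theorem~\ref{thm:horn} finishes the proof.
\end{proof}

Any instance of Horn's problem satisfying the trace identity can be shifted and scaled to meet the conditions in (ii). Thus a formula for $D_h$ in all dimensions, for even one non-sigmoidal loss, would contain a solution of Horn's problem. This is a statement about structure, not a lower bound on computational complexity.

For convex $h$, Mirsky's theorem shows that \eqref{eq:closed} equals $\sum_ih(|x_i-a_i|)$. For concave $h$ we have $\tau=0$, and it equals $\sum_kh(\ell_k(0))$. Robust losses can require thresholds strictly between these extremes. Take the Cauchy loss $h(t)=\log(1+t^2)$, let $A=\Diag(6,2)$, and let the constraint prescribe $x=(4,0)$. Then $d^0=(2,2)$ and $d^1=0$, so $\psi_2[h]=0$. For $0\le t\le2$,
\[
\psi_1[h](t)=h(4-t)+h(t)=\log\big(16+(1-t(4-t))^2\big).
\]
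The minimum is $\log16$, at $t=2-\sqrt3$. It is attained by
\[
X^*=\frac14\begin{pmatrix}13&\sqrt{39}\\ \sqrt{39}&3\end{pmatrix},\qquad\sigma(X^*-A)=(2+\sqrt3,\ 2-\sqrt3).
\]
The threshold $t=0$ gives $\log17$, and the best feasible diagonal matrix, $\Diag(4,0)$, gives $\log25$.

\section{Conclusion}

The unweighted problem has an exact vector reformulation for every non-decreasing spectral fidelity, because all minimal residual spectra lie on the polytope where Mirsky's nuclear-norm bound is attained. Among continuously differentiable fidelities of this kind, a unimodal gradient is necessary and sufficient for the explicit matrices $X^\theta$ to suffice. Among continuous non-decreasing scalar losses, the sigmoidal ones admit formula \eqref{eq:closed}, and every other one encodes Horn's problem.

The reduced problems are nonconvex in general, and we have not studied algorithms for them. It also remains open whether Theorem~\ref{thm:pareto} has an analogue for the weighted residual $A-BXC$.

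\end{document}
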